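# Mode Estimation with Any Family of Questions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnal, Cabannes and Perchet (2024) studied how to find the mode of a distribution by asking yes/no questions about independent samples. Their algorithms may ask about any subset of the classes. We determine the minimax number of queries, up to universal constants, for *every* family of allowed questions, both at constant and at high confidence. At high confidence, the answer is given by two fractional covering numbers of the family, and the algorithm extends to agnostic classification. At constant confidence, the cost of identifying a class is paid only once. The remaining cost is that of counting the copies of a label without identifying it. Explicit rates follow for taxonomies, thresholds, rankings and records.

## 1. Introduction

Annotators can answer only certain questions. They may say whether a picture falls under a node of a taxonomy, whether a price is acceptable, or which of two items they prefer. They cannot be expected to test membership in an arbitrary set of classes produced by a Huffman tree.

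Arnal, Cabannes and Perchet (2024) proposed mode estimation as an elementary model of active, weakly supervised learning, and attacked it with entropy coding. Among the variants that they listed without treating are a restricted family of questions and a context variable. This paper determines the minimax cost of the first variant for all families at once. It also determines the leading term of the cost when the two variants are combined.

### 1.1 The Problem of Mode Estimation with Restricted Questions

Let $\mathcal Y$ be a set of $m\ge2$ classes, and let $\mathcal S$ be a family of subsets of $\mathcal Y$, called questions. Write $S(y)=\mathbf 1\{y\in S\}$. A question *separates* $u$ and $v$ if $S(u)\ne S(v)$. We assume only that any two classes are separated by some question, which is necessary for the mode to be identifiable.

Samples $Y_1,Y_2,\dots$ are drawn independently from an unknown distribution $p$. A *query* is a pair $(j,S)$ with $S\in\mathcal S$, and it returns $S(Y_j)$. Queries may be adaptive and randomized, and a sample may be queried many times. Let $y_1,y_2$ be the two most likely classes, and call $\nabla=p(y_1)-p(y_2)$ the *gap*.

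**Problem 1.** Given $\mathcal S$, find $y_1$ with as few queries as possible.

### 1.2 Related Work

When all subsets are allowed, Arnal et al. (2024) give upper bounds that depend on the whole distribution, asymptotically in the confidence level. Shah et al. (2020) estimate the mode from full observations or from an oracle that compares two samples. Restricted questions appear in the active labeling framework of Cabannes et al. (2022) and in the experiments of Hu et al. (2019). Goldreich and Ron (2022) test distributions whose samples are read coordinate by coordinate.

Two recent results concern classification. Hutton, Melrod and Shao (2026) treat arbitrary families, with noiseless labels and one query per example. Erez et al. (2026) treat arbitrary noise with singleton questions, and learn a class $\mathcal H$ from $\tilde O((\varepsilon^{-2}+m\varepsilon^{-1})\ln(|\mathcal H|/\delta))$ examples, each queried once. Theorem 2 below combines arbitrary families with arbitrary noise, in the model where an example may be queried several times.

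When $p$ is a point mass, Problem 1 is exact learning with membership queries. Our parameters $V$ and $W$ are fractional versions of the teaching dimension (Goldman and Kearns, 1995) and of its extension (Hegedűs, 1995; Hellerstein et al., 1996). In query complexity, $V$ is known as fractional certificate complexity (Aaronson, 2008; Tal, 2013).

We borrow several tools:

- randomized truncation (Rhee and Glynn, 2015);
- multiplicative weights with optimistic importance weighting (Auer et al., 2002; Neu, 2015);
- median elimination (Even-Dar et al., 2006) and PATRICIA trees (Morrison, 1968);
- the sabotage argument of Ben-David and Kothari (2018);
- the embedding method for direct sums (Jain et al., 2010).

### 1.3 Performance Metrics

Consider the algorithms that output $y_1$ with probability at least $1-\delta$ whenever $\nabla\ge\varepsilon$. With $T$ the number of queries, define
$$Q(\varepsilon,\delta)=\inf_{\text{such algorithms}}\ \sup_{p:\,\nabla\ge\varepsilon}\mathbb E_p[T].$$
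Throughout, $0<\varepsilon\le1/32$ and $0<\delta\le1/3$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants, which never depend on $\mathcal Y$ or $\mathcal S$.

Arnal et al. compare algorithms through the coefficient $\alpha$ of $\ln(1/\delta)$ in $\mathbb E[T]$. We determine the worst-case value of this coefficient. We also determine $Q(\varepsilon,1/3)$, which contains the costs that $\alpha$ ignores. These costs can dominate when $\mathcal Y$ is exponentially large.

### 1.4 Summary of Contributions

The results involve the following quantities, which depend on the family alone. Sections 2 and 4 define them formally.

- $V$ is the cost of verifying that a label is a given class.
- $W\ge V$ is the cost of refuting a list of presumed answers, which need not come from a class.
- $R$ is the cost of identifying one label.
- $G(n)$ is the cost of deciding whether an unknown label fills more or less than half of a list of $n$ unknown labels, with a margin of $\sqrt n/2$. In particular, $F=G(1)$ is the cost of testing two unknown labels for equality.

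Our contributions are as follows.

1. **Constant confidence** (Theorem 4). For every family,
$$Q(\varepsilon,1/3)\asymp R+\frac1\varepsilon\max_{1\le n\le\varepsilon^{-2}}\frac{G(n)}{\sqrt n}.$$
2. **High confidence** (Corollary 3). For every family and every $\delta\le1/m$,
$$Q(\varepsilon,\delta)\asymp\Big(\frac V{\varepsilon^2}+\frac W\varepsilon\Big)\ln\frac1\delta.$$
3. **Classification** (Theorem 2). The same upper bound, with $\ln(|\mathcal H|/\delta)$ in place of $\ln(1/\delta)$, holds for agnostic learning of any finite class $\mathcal H$. Its $\varepsilon^{-2}$ term is optimal for every family.

| Classes and questions | $V$ | $W$ | $F$ | $R$ | $Q(\varepsilon,1/3)$ |
|---|---|---|---|---|---|
| All subsets | $1$ | $1$ | $1$ | $\log m$ | $\log m+1/\varepsilon^2$ |
| Ordered classes, thresholds | $1$ | $1$ | $\log m$ | $\log m$ | $(\log m)/\varepsilon+1/\varepsilon^2$ |
| Complete $b$-ary taxonomy of depth $h$, subtrees | $1$ | $b$ | $bh$ | $bh$ | $bh/\varepsilon+1/\varepsilon^2$ |
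| Rankings of $d$ items, pairwise comparisons | $d$ | $d$ | $d\log d$ | $d\log d$ | $(d\log d)/\varepsilon+d/\varepsilon^2$ |
| Strings of $d$ bits, coordinates | $d$ | $d$ | $d$ | $d$ | $d/\varepsilon^2$ |
| $d$ groups of $2^{d\ell}$ classes, subsets of one group | $1$ | $d$ | $d$ | $d\ell$ | $d\ell+d/\varepsilon+1/\varepsilon^2$ |
| Records with $d$ fields of $\ell$ bits, questions on one field and singletons | $1$ | $d$ | $d$ | $d\ell$ | $d\ell+d\sqrt\ell/\varepsilon+1/\varepsilon^2$ |

*Table 1. Values up to universal constants. The proofs are in Appendix B.*

The last two rows have the same $V,W,F,R$. For $d=\ell=1/\varepsilon$, their complexities are $d^2$ and $d^{5/2}$. Hence no formula in these four numbers can replace the function $G$.

## 2. Certificates and a First Lower Bound

An *answer sheet* is a map $f:\mathcal S\to\{0,1\}$. We identify each class $y$ with its sheet $S\mapsto S(y)$.

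**Definition 1.** For a sheet $f$, let
$$\tau(f)=\min\Big\{\sum_{S}w_S\ :\ w\ge0,\ \sum_{S:\,S(y)\ne f(S)}w_S\ge1\ \text{ for every class }y\ne f\Big\}.$$
Set $V=\max_{y\in\mathcal Y}\tau(y)$ and $W=\max_f\tau(f)$, so that $1\le V\le W$.

Normalize optimal solutions of this linear program and of its dual. This gives a distribution $w_f$ on $\mathcal S$ and a distribution $\nu_f$ on $\mathcal Y\setminus\{f\}$ such that
$$\mathbb P_{S\sim w_f}\big(S(y)\ne f(S)\big)\ge1/\tau(f)\quad\text{for every class } y\ne f,\tag{1}$$
$$\mathbb P_{y\sim\nu_f}\big(S(y)\ne f(S)\big)\le1/\tau(f)\quad\text{for every } S\in\mathcal S.\tag{2}$$
By (2), every atom of $\nu_f$ has mass at most $1/\tau(f)$.

**Theorem 1 (Lower bound).** For every family, $Q(\varepsilon,\delta)\gtrsim(V\varepsilon^{-2}+W\varepsilon^{-1})\ln(1/\delta)$.

The first term is the cost of telling the mode from classes that resemble it. The second is the cost of making sure that no heavy class is hidden among many light ones.

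### 2.1 Proofs

We use the standard change-of-measure argument (see Kaufmann et al., 2016). If an algorithm errs with probability at most $\delta$ under two distributions with different modes, the Kullback–Leibler divergence between its transcripts is at least $\mathrm{kl}(1-\delta,\delta)\gtrsim\ln(1/\delta)$. Revealing extra information can only increase this divergence. By the chain rule, it is the expected sum of the conditional divergences of the observations.

Let $e_z$ be the point mass at $z$. If $\lambda$ and $z$ are known, samples from $\lambda e_z+(1-\lambda)q$ can be simulated from samples of $q$ without extra queries. Divergence bounds for $q$ therefore carry over to such mixtures.

**Lemma 1.** Let $u$ be a class with $\tau(u)=V$, and let $q_a=(1-a)e_u+a\nu_u$. For $a,b\in[1/4,3/4]$, the divergence between the transcripts of any algorithm under $q_a$ and $q_b$ is $O\big((a-b)^2\,\mathbb E_{q_a}[T]/V\big)$.

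*Proof.* Draw $Z_j\sim\nu_u$ and $B_j\sim\mathrm{Bernoulli}(a)$ independently. Set $Y_j=Z_j$ if $B_j=1$, and $Y_j=u$ otherwise. On a query $(j,S)$, tell the algorithm whether $S$ separates $Z_j$ from $u$. The first time it does, call this a *hit* and reveal $(Z_j,B_j)$. This information determines all the answers.

Only the revealed bits $B_j$ have a conditional law that depends on $a$. So the divergence is at most $\mathrm{kl}(a,b)\lesssim(a-b)^2$ times the expected number of hits.

By (2), a query on a sample with at most $V/2$ earlier queries is a hit with conditional probability at most $2/V$. At most $2T/V$ samples receive more than $V/2$ queries. The expected number of hits is thus at most $4\,\mathbb E[T]/V$. ∎

*Proof of Theorem 1, first term.* Let $z$ be a heaviest atom of $\nu_u$, and let $p_a=\frac14e_z+\frac34q_a$. Every class other than $u,z$ has mass at most $p_a(z)-\frac14$, and
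$$p_a(u)-p_a(z)=\tfrac12-\tfrac34a\,(1+\nu_u(z)).$$
Choose $a_\pm$ so that this difference equals $\pm\varepsilon$, and write $p_\pm=p_{a_\pm}$. Then $a_\pm\in[1/4,3/4]$ and $|a_+-a_-|\le3\varepsilon$. Both distributions have gap $\varepsilon$, and their modes are $u$ and $z$. Lemma 1 gives $\mathbb E_{p_+}[T]\gtrsim V\varepsilon^{-2}\ln(1/\delta)$.

*Second term.* We may assume $W\ge1/\varepsilon$, since otherwise the first term dominates. Take $f$ with $\tau(f)=W$, and write $\nu=\nu_f$. Its atoms have mass at most $\varepsilon$. Fix a class $z$, put $a=4\varepsilon/(1-2\varepsilon)$, and define
$$\nu^y=(1-a)\nu+ae_y,\qquad p=2\varepsilon e_z+(1-2\varepsilon)\nu,\qquad p^y=2\varepsilon e_z+(1-2\varepsilon)\nu^y.$$
The mode of $p$ is $z$, and for $y\ne z$ the mode of $p^y$ is $y$. All these gaps are at least $\varepsilon$. Since $\nu(z)\le1/2$, it suffices to show that the divergence between the transcripts under $\nu$ and $\nu^y$, averaged over $y\sim\nu$, is $O(a\,\mathbb E_\nu[T]/W)$.

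Reveal a sample entirely as soon as one of its answers differs from $f$. Also reveal it when it is queried after having received at least $W/4$ queries. There are at most $4T/W$ such forced revelations.

Consider a query on an unrevealed sample, and let $B$ be the set of classes consistent with its past answers. There are at most $\lceil W/4\rceil\le W/2$ such answers, so $\nu(B)\ge1/2$ by (2). The observation is the cell of the sample in a partition of $B$. The cells are the singletons of a set $D\subseteq B$, together with $B\setminus D$. Here $\nu(D)\le1/W$, except at a forced revelation, where $D=B$.

If $y\notin B$, the two conditional laws of the sample coincide. If $y\in B$, they are $\nu(\cdot\mid B)$ and $(1-a')\nu(\cdot\mid B)+a'e_y$, with $a'\le2a\le1/2$. Let $c_y$ be the mass of the cell of $y$ under $\nu(\cdot\mid B)$. That cell contributes a nonpositive term to the divergence, which is therefore at most $-(1-c_y)\ln(1-a')\le4a(1-c_y)$. Finally,
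$$\sum_{y\in B}\nu(y)(1-c_y)\le\nu(D)+\nu(B\setminus D)\frac{\nu(D)}{\nu(B)}\le2\nu(D).$$
Summing over the queries bounds the averaged divergence by $40a\,\mathbb E_\nu[T]/W$. ∎

## 3. Weighted Truncated Search

This section matches Theorem 1. The algorithm handles contexts at no extra cost, so we present it in that setting.

The pairs $(X_j,Y_j)$ are independent, with an arbitrary common law. Contexts $X_j$ are observed for free, and labels $Y_j$ are accessed through queries. Let $\mathcal H$ be a finite set of classifiers, and let $A(h)=\mathbb P(h(X)=Y)$. Extend $A$ linearly to mixtures of classifiers. Mode estimation is the case where $\mathcal H$ consists of the $m$ constant classifiers.

**Theorem 2 (Classification).** For every family and every finite $\mathcal H$, Algorithm 1 returns a mixture $\bar\omega$ such that $A(\bar\omega)\ge\max_hA(h)-\varepsilon$ with probability at least $1-\delta$. It satisfies
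$$\mathbb E[T]\lesssim\Big(\frac V{\varepsilon^2}+\frac W\varepsilon\Big)\ln\frac{|\mathcal H|}\delta.$$
Conversely, for every family, every $d\ge1$ and every $\varepsilon\le1/256$, there is a class of size $2^d$ on which any learner with this guarantee has worst-case $\mathbb E[T]\gtrsim V\varepsilon^{-2}\ln(|\mathcal H|/\delta)$.

Run the algorithm on the constant classifiers with accuracy $\varepsilon/3$. If $\nabla\ge\varepsilon$, a successful run gives $\bar\omega(y_1)\ge2/3$. With Theorem 1, this yields the following.

**Corollary 3 (High confidence).** We always have $Q(\varepsilon,\delta)\lesssim(V\varepsilon^{-2}+W\varepsilon^{-1})\ln(m/\delta)$. For $\delta\le1/m$,
$$Q(\varepsilon,\delta)\asymp(V\varepsilon^{-2}+W\varepsilon^{-1})\ln(1/\delta).$$

### 3.1 Design of the Algorithm

The algorithm maintains a weighted vote over the classes. A class with many votes is verified directly. A class with few votes only needs to be located in a set with few votes.

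A *check* of a label $v$ against $u$ is a randomized test that always passes if $v=u$, and passes with probability at most $1/4$ otherwise. If $u$ is known, (1) provides a check with $\lceil2\tau(u)\rceil\le3V$ questions drawn from $w_u$.

**Lemma 2 (Unbiased verification).** For every integer $\ell\ge0$, independent checks can be combined into a variable $\xi\le1$ with $\mathbb E\xi=\mathbf 1\{v=u\}$ and the following properties.

- If $v=u$, then $\xi=1$, and $\ell+1$ checks are used in expectation.
- If $v\ne u$, then $\mathbb E\xi^2\le4^{1-\ell}$, and at most $4/3$ checks are used in expectation.

The next lemma replaces the truncated Huffman search of Arnal et al.

**Lemma 3 (Truncated search).** Given a distribution $\pi$ on $\mathcal Y$ and $\theta\in(0,1]$, at most $1/\theta+2W$ queries on a label $Y$ produce a set $C$ with $\pi(C)\le\theta$. If $\pi(Y)\le\theta$, then $Y\in C$ with probability at least $1/2$.

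> **Algorithm 1: Weighted Truncated Search.**
> Set $\eta=\varepsilon/27$, $\theta=4\eta$, $n=\lceil\eta^{-2}\ln(4|\mathcal H|/\delta^2)\rceil$ and $\omega_1\equiv1$. For $t=1,\dots,n$:
>
> 1. Let $Z_t=\sum_h\omega_t(h)$ and $\pi(y)=Z_t^{-1}\sum_{h:\,h(X_t)=y}\omega_t(h)$. Initialize $g\equiv0$ on $\mathcal Y$.
> 2. Draw $u\sim\pi$. If $\pi(u)>\theta$, apply Lemma 2 to $Y_t$ and $u$ with $\ell=\lceil\log_4(1/\pi(u))\rceil$, and set $g(u)=\xi/\pi(u)$.
> 3. With probability $\theta$, apply Lemma 3 to $Y_t$, and set $g=2/\theta$ on $C$.
> 4. Set $\omega_{t+1}(h)=\omega_t(h)\big/\big(1-\eta\,g(h(X_t))\big)$.
>
> Return $\bar\omega=\frac1n\sum_{t\le n}\omega_t/Z_t$.

Steps 2 and 3 act on disjoint sets of classes, and $\eta g\le1/2$ always holds.

### 3.2 Proofs

*Proof of Lemma 2.* Draw an integer $K\ge0$ with $\mathbb P(K\ge j)=2^{-j}$. Run checks until one fails or $\ell+K$ have passed. If the $J$-th check fails, set $\xi=1-2^{(J-\ell)_+}$. If none fails, set $\xi=1$. The case $v=u$ follows from $\mathbb EK=1$.

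Let $v\ne u$, and let $J$ be the first failure in an infinite sequence of checks, so that $\mathbb EJ\le4/3$. Given $J$, this failure is observed with probability $r=2^{-(J-\ell)_+}$. Thus $\xi$ has conditional mean $0$ and conditional variance $1/r-1$. It follows that $\mathbb E\xi^2\le\sum_{j\ge1}4^{1-\ell-j}\,2^j=4^{1-\ell}$. ∎

*Proof of Lemma 3.* Start with $B=\mathcal Y$. While some question splits $B$ into two parts of $\pi$-mass greater than $\theta$, ask it and keep the part containing $Y$. This takes at most $1/\theta$ queries.

Now, for every $S$, we can choose $f(S)$ so that $B_S=\{y\in B:S(y)\ne f(S)\}$ has mass at most $\theta$. Ask $\lceil\tau(f)\rceil$ independent questions from $w_f$. If the answer to some $S$ differs from $f(S)$, return $B_S$, which contains $Y$. Otherwise return $\{f\}$ if $f$ is a class of mass at most $\theta$, and $\emptyset$ if not.

If $Y\ne f$, an answer differs with probability at least $1-1/e$, by (1). If $Y=f$ and $\pi(Y)\le\theta$, the output is $\{Y\}$. ∎

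*Proof of Theorem 2.* Condition on the past and on $(X_t,Y_t)$. Step 2 is unbiased on the classes with $\pi(y)>\theta$. On the other classes $g\ge0$, and if $Y_t$ is one of them then $\mathbb Eg(Y_t)\ge\theta\cdot\frac12\cdot\frac2\theta=1$. Using also $\pi(C)\le\theta$, we get
$$\mathbb Eg(y)\ge\mathbf 1\{Y_t=y\},\qquad\mathbb E\sum_y\pi(y)g(y)\le\pi(Y_t)+2\theta.\tag{3}$$

In $\mathbb E\sum_y\pi(y)g(y)^2$, step 2 contributes the sum over $u$ of the second moments of $\xi$. This is at most $1+\sum_u4\pi(u)=5$. Step 3 contributes at most $4$. The expected number of queries in the round is at most
$$3V\Big(\tfrac43+\pi(Y_t)\big(2+\log_4\tfrac1{\pi(Y_t)}\big)\Big)+\theta\Big(\frac1\theta+2W\Big)\lesssim V+\varepsilon W,$$
which gives the bound on $\mathbb E[T]$.

Let $A_t=A(\omega_t/Z_t)$, which is the conditional mean of $\pi(Y_t)$ given the past. Since $1/(1-s)\le1+s+2s^2$ for all $s\le1/2$,
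$$\mathbb E[Z_{t+1}/Z_t\mid\text{past}]\le1+\eta A_t+2\eta\theta+18\eta^2\le e^{\eta A_t+26\eta^2}.$$
For a best classifier $h^*$, (3) gives $\mathbb E[1/\omega_{n+1}(h^*)]\le e^{-\eta nA(h^*)}$. By Markov's inequality applied twice, with probability at least $1-\delta$,
$$\frac\delta2\,e^{\eta nA(h^*)}\le\omega_{n+1}(h^*)\le Z_{n+1}\le\frac{2|\mathcal H|}\delta\,e^{\eta\sum_tA_t+26\eta^2n}.$$
Taking logarithms gives $A(h^*)-A(\bar\omega)\le27\eta=\varepsilon$. The converse is proved in Appendix A. ∎

### Aside on Unknown Gaps

The gap need not be known. For $r=5,6,\dots$, perform four tasks, each with accuracy $2^{-r}$ and error probability $\delta/(4r^2)$.

1. Run Algorithm 1 on $\mathcal Y$, and let $\hat y$ be the heaviest class of its output.
2. Run it on $\mathcal Y\setminus\{\hat y\}$, obtaining a mixture $\omega'$.
3. Estimate $p(\hat y)$.
4. Estimate $A(\omega')$.

For the last two tasks, take a median of means of the variable of Lemma 2 with $\ell=0$, applied to fresh samples and to $u=\hat y$ or $u\sim\omega'$. Output $\hat y$ if the first estimate exceeds the second by more than $3\cdot2^{-r}$.

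If the four tasks succeed, any output is the mode, and there is an output whenever $2^{-r}<\nabla/5$. From then on, each round continues with probability at most $1/75$, while the bound on its cost grows by a factor of at most $8$. So the procedure errs with probability at most $\delta$, and
$$\mathbb E[T]\lesssim\Big(\frac V{\nabla^2}+\frac W\nabla\Big)\ln\frac{m\ln(e/\nabla)}\delta.$$

## 4. Counting Without Identifying

Algorithm 1 works with explicit classes, and pays a factor $\ln m$ for doing so. At constant confidence, it is better to let samples stand for their classes and to identify only the winner.

**Definition 2.** Let $R$ be the least worst-case number of queries with which a randomized algorithm identifies any unknown label with probability at least $2/3$.

An *$n$-list* $(u;v_1,\dots,v_n)$ consists of a *reference* $u$ and $n$ *entries*. All are unknown labels that can be queried individually. Its *count* is $N=|\{i:v_i=u\}|$. The list is *high* if $N\ge(n+\sqrt n)/2$, and *low* if $N\le(n-\sqrt n)/2$. Let $G(n)$ be the least worst-case number of queries needed to tell high lists from low lists with probability at least $2/3$. Let $F=G(1)$.

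**Theorem 4 (Constant confidence).** For every family,
$$Q(\varepsilon,1/3)\asymp\Lambda:=R+\frac1\varepsilon\max_{1\le n\le\varepsilon^{-2}}\frac{G(n)}{\sqrt n}.$$
Moreover, on every distribution, with or without a gap, Algorithm 2 makes $O(\Lambda)$ queries and returns $\hat y$ with $p(\hat y)>p(y_1)-\varepsilon$ with probability at least $2/3$.

The function $G$ obeys simple bounds.

**Lemma 4.**

- (a) There is a *separator*: a procedure that puts the same $O(F)$ questions to two labels and, if the labels differ, finds a separating question with probability at least $0.99$.
- (b) If the reference is known, high and low $n$-lists can be told apart with $O(nV)$ queries and error at most $0.01$.
- (c) For all $n\ge1$, $\ nV\lesssim G(n)\lesssim\min\{nF,\ R+nV\}$.

Since $\min\{F\sqrt n,R/\sqrt n\}\le\sqrt{RF}$, Theorem 4 and Lemma 4 give explicit bounds.

**Corollary 5.** For every family,
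$$R+\frac F\varepsilon+\frac V{\varepsilon^2}\ \lesssim\ Q(\varepsilon,1/3)\ \lesssim\ R+\frac{\sqrt{RF}}\varepsilon+\frac V{\varepsilon^2}.$$
The two sides agree when $F\asymp R$ or $F\asymp V$.

We prove the upper bound of Theorem 4 in this section and the lower bound in Section 5.

### 4.1 Separation Trees

A *separation tree* is a decision tree with questions from $\mathcal S$. Each leaf holds a *representative*, which is a label whose answers lead to that leaf. Representatives therefore belong to distinct classes, although these classes may be unknown.

To *insert* a label, route it to a leaf and run the separator on it and the representative of that leaf. If a separating question is found, split the leaf with it. Otherwise discard the label. In a tree with $k$ leaves, this costs $O(k+F)$ queries. To *delete* a representative, remove its leaf and replace the parent by the sibling subtree.

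### 4.2 Anonymous Elimination

Define $\Psi(t)=\Lambda(\varepsilon\sqrt t+\varepsilon^2t)$. Lemma 4(c) with $n=\lfloor\varepsilon^{-2}\rfloor$ gives $\Lambda\gtrsim V\varepsilon^{-2}$. Using $G(n)\lesssim R+nV$ when $n>\varepsilon^{-2}$, we obtain, for all $n\ge1$ and $t\ge0$,
$$G(n)\lesssim\Psi(n),\qquad t\lesssim\Psi(t),\qquad F\sqrt t\le\Psi(t).\tag{4}$$
Also, $\Psi(ct)\le\sqrt c\,\Psi(t)$ for $c\le1$, and $\Psi(ct)\le c\,\Psi(t)$ for $c\ge1$.

**Lemma 5 (Selection).** Let $0<\beta\le\rho\le1$ and $0<\kappa\le1/2$. A procedure $\mathrm{Select}(\rho,\beta,\kappa)$ makes $O(\Psi(\beta^{-2})\ln^2(1/\kappa))$ queries and returns a sample $u$ and a number $\hat p$. If $p(y_1)\le\rho$, both of the following hold with probability at least $1-\kappa$:

- $|\hat p-p(u)|\le\beta$;
- if $p(y_1)\ge\rho/8$, then $p(u)\ge p(y_1)-\beta$.

> **Algorithm 2: Anonymous Elimination.**
>
> 1. Set $\rho=1$. While $\rho\ge\varepsilon$, run $\mathrm{Select}(\rho,\rho/8,\varepsilon/(20\rho))$. Leave the loop if $\hat p\ge\rho/4$, and halve $\rho$ otherwise.
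> 2. If $\rho<\varepsilon$, return any class.
> 3. Otherwise run $\mathrm{Select}(\rho,\varepsilon/2,1/10)$. Identify the returned sample with $O(R)$ queries and error at most $1/10$, and return its class.

### 4.3 Proofs

*Proof of Lemma 4.* (a) Run an optimal algorithm for $1$-lists on $(u;v)$, putting each question to both labels. With the same coins, the run on $(u;u)$ is identical until a separating question is asked. If $u\ne v$, the two outputs differ with probability at least $1/3$. Repeat a constant number of times.

(b) For each entry, average a large constant number of copies of the variable of Lemma 2 with $\ell=0$. The sum of these averages has mean $N$, and its variance is a small multiple of $n$. Compare the sum with $n/2$. Chebyshev's inequality bounds the error, and Markov's inequality lets us stop after $O(nV)$ queries.

(c) Identifying $u$ and applying (b) gives $G(n)\lesssim R+nV$. The separator is a check against an unknown $u$, so the proof of (b) also gives $G(n)\lesssim nF$.

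For the lower bound, take $u$ and $q_a$ from Lemma 1. If $n\ge64$, draw the entries independently from $q_a$ with $a=1/2\mp2/\sqrt n$. By Chebyshev's inequality, the list is respectively high or low with probability at least $8/9$. The two laws can thus be distinguished with error at most $4/9$, and Lemma 1 gives $G(n)\gtrsim nV$.

If $n<64$, compare the runs on $(u;u,\dots,u)$ and $(u;v,\dots,v)$ with $v\sim\nu_u$. They differ with probability at least $1/3$, and at most $G(n)/V$ by (2). ∎

We reach Lemma 5 in three steps. The first turns the decision problem into an estimate of the count.

**Lemma 6.** For $0<\kappa\le1/2$, the count of an $n$-list can be estimated within $\sqrt n/16$, with probability at least $1-\kappa$, using $O(\Psi(n)\ln(1/\kappa))$ queries.

*Proof.* One query on $u$ gives a known class $z\ne u$. Given $s\in[0,1]$ and $\gamma\in(0,1/2]$, form a new list of $\lceil4/\gamma^2\rceil$ independent entries. Each is a uniformly chosen $v_i$ with probability $1/2$, is $u$ with probability $(1-s)/2$, and is $z$ with probability $s/2$.

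A new entry equals $u$ with probability $\frac12+\frac12(N/n-s)$. So the new list is high with probability at least $8/9$ if $N/n\ge s+2\gamma$, and low with probability at least $8/9$ if $N/n\le s-2\gamma$. By (4) and a majority vote, these two cases can be distinguished with error $\kappa'$ using $O(\Psi(\gamma^{-2})\ln(1/\kappa'))$ queries.

Start from the interval $[0,1]$. At step $j=0,1,\dots$, the current interval has length $L_j=(3/4)^j$. Apply the test to its midpoint $s$, with $\gamma=L_j/8$. Discard the lowest quarter of the interval if the answer is "high", and the highest quarter otherwise. Stop at the first $J$ with $L_J\le1/(16\sqrt n)$.

Allow error $\kappa2^{j-J}$ at step $j<J$. The final interval then contains $N/n$ with probability at least $1-\kappa$. The cost is at most a constant times
$$\sum_{j<J}\big(J-j+\ln(1/\kappa)\big)(3/4)^{J-j}\,\Psi(n)\lesssim\Psi(n)\ln(1/\kappa).\qquad∎$$

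When the reference is rare, we need an error of order $\sqrt N$ rather than $\sqrt n$. This comes at the same cost, because any accurate counter must expose most of the entries that differ from the reference.

**Lemma 7.** Given an $n$-list and $b>0$, one can compute with $O(\Psi(n))$ queries an estimate that, if $N\le b$, is within $\sqrt b$ of $N$ with probability at least $0.9$.

*Proof.* We first describe a *sieve*. Draw independent fair bits $\sigma_i$. Set $v_i'=v_i$ if $\sigma_i=1$, and $v'_i=u$ otherwise. Run Lemma 6 on $(u;v'_1,\dots,v'_n)$ with error $\kappa$. Whenever it queries $v'_i$, put the question to both $u$ and $v_i$, and *mark* $i$ if the answers differ. At the end, remove the marked entries from the original list. The count is unchanged.

Let $r$ be the number of unmarked entries different from $u$. We claim that
$$\mathbb P(r>n/4)\le2\kappa.\tag{5}$$
The simulation need not look at $\sigma_i$ until $i$ is marked. Conditionally on the run, the count of the modified list is therefore a constant plus a $\mathrm{Binomial}(r,1/2)$ variable.

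Suppose $r>n/4$. The estimate is accurate only if this variable falls in a given interval of length $\sqrt n/8$. If $n<64$, the interval contains at most one integer, which has probability at most $1/2$. If $n\ge64$, it contains at most $\sqrt n/4$ integers, each of probability at most $1/\sqrt r<2/\sqrt n$. In both cases the estimate fails with conditional probability at least $1/2$, which proves (5).

Now sieve repeatedly while the list has more than $4b$ entries, with $\kappa=2^{-j}/40$ in the $j$-th sieve. Return $0$ if some sieve fails to halve the length. If $N\le b$, then by (5) this happens with probability at most $1/20$. Once at most $4b$ entries remain, apply Lemma 6 with $\kappa=1/20$, or return $0$ if the list is empty. The total cost is $O\big(\sum_{j\ge1}j\,\Psi(2^{1-j}n)\big)=O(\Psi(n))$. ∎

**Lemma 8.** Let $0<\beta\le\rho\le1$ and $0<\kappa\le1/2$, and consider a separation tree with $k$ leaves. With $O(\Psi(k\rho/\beta^2)\ln(1/\kappa))$ queries, one can estimate $p(u)$ for all its representatives $u$. If $p(y_1)\le\rho$, each estimate is within $\beta$ with probability at least $1-\kappa$.

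*Proof.* Route $n=\lceil80\rho/\beta^2\rceil$ fresh samples through the tree. Let $n_u$ be the number reaching the leaf of $u$. They include all $N_u$ samples equal to $u$. Apply Lemma 7 at each nonempty leaf with $b=20\rho n$, and divide the result by $n$. Empty leaves get the estimate $0$.

Each of the events $N_u>b$ and $|N_u-np(u)|>\sqrt b$ has probability at most $1/20$. So the error is at most $2\sqrt b/n\le\beta$ with probability at least $0.8$. By (4) and the Cauchy–Schwarz inequality, the cost is
$$O\Big(kn+\sum_u\Psi(n_u)\Big)=O(\Psi(kn)).$$
Take medians over $O(\ln(1/\kappa))$ independent repetitions. ∎

*Proof of Lemma 5.* Build a separation tree by inserting $k=\lceil16\ln(4/\kappa)/\rho\rceil$ fresh samples. By (4), this costs $O(k^2+kF)=O(\Psi(k^2))$ queries, which is within the stated budget. Suppose $p(y_1)\ge\rho/8$. As long as $y_1$ is not represented, each insertion makes it so with probability at least $\rho/16$. It is thus represented with probability at least $1-\kappa/4$.

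Next, run rounds $t=0,1,\dots$ until one representative remains. In round $t$, apply Lemma 8 with accuracy $\beta_t=(\beta/8)(3/4)^t$ and error $\kappa_t=\kappa2^{-t}/12$. Keep the half of the representatives, rounded up, with the largest estimates, and delete the others.

With probability at least $1-3\kappa_t$, the estimate of the heaviest current representative is accurate and, by Markov's inequality, fewer than half of all the estimates are inaccurate. Then either the heaviest representative is kept, or an accurately estimated one with at least as large an estimate is kept. The largest mass therefore drops by at most $2\beta_t$. We have $\sum_t2\beta_t=\beta$ and $\sum_t3\kappa_t=\kappa/2$.

Round $t$ has $k_t\le2k/2^t$ representatives, so
$$k_t\rho/\beta_t^2\lesssim(8/9)^t\beta^{-2}\ln(1/\kappa).$$
The costs of the rounds thus sum to $O(\Psi(\beta^{-2})\ln^2(1/\kappa))$. Finally, estimate the mass of the survivor by Lemma 8, with accuracy $\beta$ and error $\kappa/4$. ∎

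*Proof of the upper bound in Theorem 4.* The error probabilities in Algorithm 2 sum to at most $3/10$. Assume that no call fails.

If $p(y_1)\ge\rho/2$, then $\hat p\ge\rho/4$ and the loop ends. Hence $p(y_1)\le\rho$ holds throughout. If the loop ends with $\rho<\varepsilon$, every class is a valid answer. Otherwise $p(y_1)\ge\hat p-\rho/8\ge\rho/8$, and step 3 returns a class of mass at least $p(y_1)-\varepsilon/2$.

Step 3 costs $O(\Psi(\varepsilon^{-2})+R)=O(\Lambda)$. The loop costs at most a constant times
$$\Lambda\sum_{\rho=2^{-j}\ge\varepsilon}\frac\varepsilon\rho\ln^2\frac{20\rho}\varepsilon\lesssim\Lambda.\qquad∎$$

## 5. Minimax Optimality

It remains to show that $Q:=Q(\varepsilon,1/3)\gtrsim\Lambda$. The idea is to pack $k\asymp1/(\varepsilon\sqrt n)$ independent $n$-lists into one distribution, so that a mode estimator must decide for each list whether it is high.

The difficulty is that an arbitrary family has no product structure. Different lists may share classes, whose masses then add up. We use a separation tree to give the lists disjoint supports. This costs $O(F)$ queries per list, which is affordable once the case $n=1$ has been settled by a separate argument.

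**Proposition 9.** $F\lesssim\varepsilon Q$.

**Proposition 10.** $G(n)\lesssim\varepsilon\sqrt n\,Q$ for all $1\le n\le\varepsilon^{-2}$.

### 5.1 Proofs

A plurality vote and Markov's inequality give an algorithm $\mathcal A$ that always makes at most $T_0=O(Q)$ queries and errs with probability at most $0.01$ whenever $\nabla\ge\varepsilon$. Running $\mathcal A$ on point masses identifies a label. With Theorem 1, this gives
$$R+V\varepsilon^{-2}\lesssim Q.\tag{6}$$
Theorem 4 follows from (6) and Proposition 10.

We can run $\mathcal A$ on any finite collection of labels with known weights. Each sample is drawn from the collection with probability proportional to the weights, and queries are forwarded to the chosen label. Fix a class $z$.

*Proof of Proposition 9.* Let $\mu$ be any distribution on pairs of distinct classes, and let $k=\lfloor1/(8\varepsilon)\rfloor$.

Consider the following experiment. Draw $k$ independent pairs $(u_i,v_i)$ from $\mu$. *Retain* a pair if it is disjoint from $\{z\}$ and from all the other pairs. Give weight $3/2$ to $z$ and weight $1$ to each label of a retained pair, and run $\mathcal A$. The total weight is at most $4k$, so the mode is $z$ and the gap is at least $1/(8k)\ge\varepsilon$.

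If pair $j$ is retained and $v_j$ is then replaced by $u_j$, the mode becomes $u_j$, again with gap at least $\varepsilon$. Couple the two runs with the same coins. Their outputs differ with probability at least $0.98$. So with that probability, $\mathcal A$ asks $v_j$ a question that separates it from $u_j$. Moreover, for a uniform index $j$, pair $j$ receives more than $10T_0/k$ queries with probability at most $0.1$.

Now let an unknown pair $(u,v)\sim\mu$ be given. Place it at a uniform position $j$, and draw the other pairs ourselves. Their labels are known, so queries on them are free. Run the following two routines.

1. Simulate the experiment as though $(u,v)$ were disjoint from $\{z\}$ and from the other pairs. Put every query on pair $j$ to both $u$ and $v$, and allow at most $10T_0/k$ such queries.
2. Let $B$ be the set of known labels, including $z$, so that $|B|\le2k$. Repeatedly ask $u$ a question that separates two remaining members of $B$, and discard the members that disagree with the answer. After fewer than $2k$ queries one class remains, and it is $u$ if $u\in B$. Do the same for $v$. For each of the two survivors $y$, put $\lceil2V\rceil$ questions drawn from $w_y$ to both $u$ and $v$.

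If the pair is retained, the first routine simulates the experiment faithfully. If it is not, then $u\in B$ or $v\in B$, and by (1) the second routine finds a separating question with probability at least $3/4$. The total failure probability is at most $0.02+0.1+0.25<1/2$.

Since $\mu$ was arbitrary, the minimax principle (Yao, 1977) gives one randomized algorithm that separates every distinct pair with probability at least $1/2$, at the same cost. Two runs of it test equality with error at most $1/4$. Hence $F\lesssim T_0/k+k+V\lesssim\varepsilon Q$, by (6). ∎

*Proof of Proposition 10.* Let $k=\lfloor1/(8\varepsilon\sqrt n)\rfloor$. If $k=0$, the claim follows from Lemma 4(c) and (6). Assume $k\ge1$.

Given $k$ lists of length $n$, with references $u_1,\dots,u_k$ and counts $N_1,\dots,N_k$, consider the following experiment.

1. Start from the separation tree whose only representative is $z$, and insert $u_1,\dots,u_k$ in order. *Retain* the lists whose reference becomes a representative.
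2. Route the entries of every retained list through the final tree. Keep those that reach the leaf of their own reference.
3. Give weight $3n/2$ to $z$, weight $n$ to each retained reference, and weight $1$ to each kept entry. Run $\mathcal A$.

The experiment makes at most $T_1=O(T_0+k^2n+kF)$ queries.

Different retained lists occupy different leaves, and none occupies the leaf of $z$. In a retained list, every copy of the reference is kept. So $z$ has weight $3n/2$, the class of a retained reference $u_i$ has weight $n+N_i$, and every other class has weight at most $n$. The total weight is at most $4kn$.

If all the lists are low, the mode is $z$. If one retained list is high and all other lists are low, the mode is the reference of that list, which differs from $z$. In both cases the gap is at least $(\sqrt n/2)/(4kn)\ge\varepsilon$.

Let $\mu$ be any distribution on high and low $n$-lists. We may assume that low lists have positive probability, since otherwise no query is needed. Let $\mu_0$ be $\mu$ conditioned on being low. Given an unknown list drawn from $\mu$, place it at a uniform position $j$, and draw the other lists independently from $\mu_0$. Simulate the experiment, paying only for queries on list $j$, and answer as follows.

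- If list $j$ would receive more than $10T_1/k$ queries, stop and answer "high".
- Otherwise, if list $j$ is retained, answer "low" exactly when $\mathcal A$ outputs $z$.
- Otherwise, the separator found no question separating $u_j$ from some known representative $y$. Presume that $u_j=y$, and apply Lemma 4(b).

The first rule can err only on a low input. Conditionally on the input being low, the $k$ lists are independent with law $\mu_0$, and $j$ is independent of the whole experiment. So this error has probability at most $0.1$.

There are three other sources of error: $\mathcal A$ fails, the separator fails although $u_j\ne y$, or Lemma 4(b) fails. Each has probability at most $0.01$. The total error is below $1/3$, and the minimax principle gives
$$G(n)\lesssim T_0/k+kn+F+nV.$$
Multiply by $k\asymp1/(\varepsilon\sqrt n)$ and use $n\le\varepsilon^{-2}$. By (6) and Proposition 9,
$$\frac{G(n)}{\varepsilon\sqrt n}\lesssim Q+\frac1{\varepsilon^2}+\frac F\varepsilon+\frac V{\varepsilon^2}\lesssim Q.\qquad∎$$

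## Conclusion

For every family of questions, the minimax cost of finding the mode is given by Theorem 4 at constant confidence and by Corollary 3 when $\delta\le1/m$. In both regimes, and in agnostic classification, the coefficient of $\varepsilon^{-2}$ as $\varepsilon\to0$ is the verification cost $V$. The cost of identifying a class affects only lower-order terms.

Two questions remain open. For $1/m<\delta<1/3$, our results and a plurality vote determine $Q(\varepsilon,\delta)$ only within a factor $O(\sqrt{\ln m})$. Also, our bounds are worst-case over the distributions with a given gap. Bounds that adapt to the whole distribution, as those of Arnal et al. do for unrestricted questions, remain to be found for general families.

## Appendix

### A. Additional Proofs for Section 3

We prove the converse in Theorem 2. Take the distributions $p_\pm$ of Section 2.1 with gap $8\varepsilon$ and modes $u,z$. Use $d$ contexts, and let $\mathcal H=\{u,z\}^d$. For $\sigma\in\{+,-\}^d$, let the label at context $i$ have law $p_{\sigma_i}$. Any randomized classifier within $\varepsilon$ of the best accuracy misses the conditional mode with probability at most $1/8$.

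If the context is constant, such a classifier reveals the mode. The proof of Theorem 1 then gives the lower bound $V\varepsilon^{-2}\ln(1/\delta)$, up to a constant.

Now let the context and $\sigma$ be uniform. The learner's prediction misses the conditional mode with probability at most $\frac13+\frac23\cdot\frac18=\frac5{12}$. Hence flipping $\sigma_i$ changes the law of the transcript by at least $1/6$ in total variation, on average over $\sigma$ and $i$. By the inequalities of Pinsker and Jensen, the average divergence is at least $1/18$.

Let $T_i$ be the number of queries on examples with context $i$. Apply Lemma 1, treating the contexts and all other labels as internal randomness. It bounds the divergence by $O(\varepsilon^2\,\mathbb E_\sigma[T_i]/V)$. Summing over $i$ gives $\mathbb E[T]\gtrsim dV\varepsilon^{-2}$. The larger of the two bounds proves the claim. ∎

### B. Computations for Table 1

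We always have $F\lesssim R$, and $R\gtrsim\log m$ by counting leaves. Lemma 4(a) also gives the following fact.

$(\ast)$ For any random pair $u\ne v$, some deterministic decision tree of depth $D=O(F)$, run on $u$ alone, asks a question separating $u$ from $v$ with probability at least $0.99$.

In the first five rows, the value of $Q$ follows from Corollary 5.

**All subsets.** Singletons give $V=1$, random subsets give $F=O(1)$, and binary search gives $R\asymp\log m$. To bound $W$, fix a sheet $f$. Each of its answers asserts membership in a set, either $S$ or its complement. Let $B$ be a smallest asserted set. If $|B|\le1$, that question and at most one more exclude every class other than $f$. Otherwise, split $B$ into two nonempty parts. By minimality, $f$ answers "no" to both, so three questions exclude every class. Thus $W\le3$.

**Thresholds.** A non-monotone sheet contains two contradictory answers. A monotone sheet is a class, and two questions verify it. So $W\le2$, and $R\asymp\log m$ by binary search. In $(\ast)$, take $u$ uniform on $\{1,\dots,m-1\}$ and $v=u+1$. These $m-1$ pairs require distinct questions, so $2^D\gtrsim m$.

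**Taxonomies.** Leaves give $V=1$, and descending the tree gives $R\le bh$. Given a sheet, descend from the root through nodes to which it answers "yes". We reach either a leaf or a node all of whose children get "no". Hence $W\le b+1$. The all-"no" sheet gives $W\ge b$.

In $(\ast)$, take $u$ uniform and $v$ a uniform sibling of $u$. The decision tree must ask about one of these two leaves. If $h=1$, it does so with probability at most $2D/b$.

If $h\ge2$, reveal with each answer the deepest common ancestor of $u$ and the queried node. Prolong the search, if necessary, until the parent of $u$ is reached. At each of the first $h-1$ levels, the number of wrong children tried before the right one is uniform on $\{0,\dots,b-1\}$, independently across levels. Each question tries at most one wrong child. The sum of these numbers is at least its mean with probability at least $1/2$, so $D\ge(h-1)(b-1)/2$. Thus $F\asymp bh$.

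**Rankings.** The $d-1$ adjacent pairs verify a ranking. Each of them is the only question that exposes the corresponding transposition, so $V=d-1$. A sheet that is not a ranking contains a 3-cycle, so $W\asymp d$. Sorting gives $R\lesssim d\log d$.

In $(\ast)$, take $u$ uniform, and obtain $v$ by a uniform adjacent transposition. For at least half of the rankings $u$, the tree compares at least $r=\lceil(d-1)/2\rceil$ adjacent pairs. Such a ranking is determined by its leaf, a choice of $r$ comparisons on the path to that leaf, and an ordering of the $d-r$ blocks obtained by gluing these pairs. Hence $4^D(d-r)!\ge d!/2$, and $F\gtrsim d\log d$.

**Bit strings.** Here $V=W=d$ and $R\le d$, while $F\gtrsim V$ by Lemma 4(c).

**Groups** ($d\ge2$). We have $V=1$ and $R\asymp d\ell$. A sheet either rejects all $d$ whole groups, or accepts one, inside which the argument for all subsets applies. The all-"no" sheet has $\tau\ge d$, so $W\asymp d$. Taking $u,v$ in two uniformly chosen distinct groups in $(\ast)$ gives $F\gtrsim d$.

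Once the group of the reference has been found with $d$ queries, a check costs $O(1)$: ask about that group and about two random subsets of it. The proof of Lemma 4(b) then gives $G(n)\lesssim d+n$, and Theorem 4 gives $Q$.

**Records** ($d\ge2$). Singletons give $V=1$. One random question per field gives $F\lesssim d$, and $R\asymp d\ell$.

If a sheet is inconsistent on some field, three questions refute it. Otherwise $d$ questions leave a single record, and one more excludes that record if needed. For the reverse bound, take the sheet that answers field questions as a record $u$ does and rejects every singleton. Choose $d$ records, each differing from $u$ in a single field, with these fields distinct. Each question exposes at most one of them. Hence $W\asymp d$.

We claim that $G(n)\gtrsim d\min\{n,\ell\}$. Take an algorithm with error at most $0.1$ and $D=O(G(n))$ queries. If $2^D\ge2^{d\ell}/10$, the claim holds. Otherwise, XOR all $n+1$ labels with one uniformly random record, which preserves both the family and the count. Answer "no" to every singleton question without asking it.

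For fixed coins, the algorithm has fewer than $2^D$ query nodes, and each shifted label is uniform. So all these "no" answers are correct with probability at least $0.9$. We obtain an algorithm with error at most $0.2$ that uses only field questions. That smaller family has verification cost $d$, so Lemma 4(c) gives $D\gtrsim nd$. This proves the claim, and in particular $F\asymp d$.

If $\ell\le\varepsilon^{-2}$, Theorem 4 with $n=\ell$ gives $Q\gtrsim d\sqrt\ell/\varepsilon$. Otherwise $d\sqrt\ell/\varepsilon\le d\ell\lesssim Q$. Corollary 5 supplies the other lower bounds and the matching upper bound.
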